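\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{construction}{Construction}
\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ag}{\mathrm{ag}}
\allowdisplaybreaks

\title{A Short Proof of a Corrected Theorem on Robust and Reusable Fuzzy Extractors for Structured Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panja, Jiang and Safavi-Naini state that their sample-then-lock fuzzy extractor for structured sources is reusable and robust against unbounded adversaries, however the readings of the source are correlated. We show that this theorem is false as printed, and give a short proof of a corrected theorem for the same algorithms.

The proof rests on two brief lemmas. It assumes fresh public subsets for each enrollment, a linear XOR-universal hash, and an entropy condition that holds for the readings jointly, as it does for source-independent shifts. It yields the claimed key length, correctness error, reusability error and query budget. The robustness error is the claimed one when enrollments are few. In general it has an extra term linear in their number, which is unavoidable. A separate argument covers arbitrarily correlated readings, with a polynomially larger source parameter and a larger robustness error.
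\end{abstract}

\section{Introduction}
Suppose that Alice and Bob hold two close readings $w$ and $w'$ of a noisy secret, and want a common key. A \emph{fuzzy extractor} (FE) \cite{DORS} achieves this with one public message. Alice runs $Gen(w)$ to get a key $R$ and a helper string $P$, and Bob runs $Rep(w',P)$. The FE is \emph{correct} if Bob obtains $R$, and \emph{secure} if $R$ looks uniform to an adversary Eve who sees $P$. Throughout, Eve is computationally unbounded.

\noindent\textbf{Reusability and Robustness.}
A user may enroll several readings of one secret. \emph{Reusability} \cite{Boyen} asks that each key stay secret when all helper strings and all other keys are exposed. \emph{Robustness} \cite{BDKOS} asks that Bob reject helper strings made up by Eve.

\noindent\textbf{Fuzzy Extractor Constructions.}
The sample-then-lock method of Canetti et al.\ \cite{CFPRS} locks one key under each of $\ell$ random subsamples of $w$. Panja, Jiang and Safavi-Naini \cite{PJS} use hashed subsamples as one-time pads, and append a $\lambda$-bit tag from a polynomial message authentication code (MAC). The subsample positions come from a common random string (CRS). Their main result \cite[Theorem 2]{PJS} asserts reusability and robustness for $q_e$ generation queries and $q_d$ reproduction queries. It assumes that each reading, on its own, is an $(\alpha,m,N)$-source: $m$ random bits of it have entropy $\alpha$ given $N$ random bits of it.

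\subsection{Our work}
We do not prove that theorem word for word, because it is false. Theorem~\ref{thm:false} refutes each of its three claims. Theorem~\ref{thm:main} proves it, in the CRS model used by the original proof, with one correction for each counterexample.
\begin{itemize}
\item Correctness uses an XOR-universal hash in place of a merely universal one.
\item The entropy condition must hold for the readings jointly. For one reading, or for source-independent shifts of one reading, this follows from the original condition.
\item The robustness error grows by at most $2q_e2^{-\lambda}$. It does not grow when $2q_e<q_d\ell$.
\end{itemize}
The first two corrections state assumptions that the proof in \cite{PJS} uses tacitly. Theorem~\ref{thm:arb} removes the second at a cost in parameters; see Table~\ref{tab}.

\emph{Overview of the proof.}
Theorem~\ref{thm:main} is proved completely in Appendices A--C, using only the leftover hash lemma. There are three simplifications.

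First, once a nonzero tag $T$ is known, the MAC key $(x,y)$ satisfies $y=T/x+(\text{a polynomial in }x)$. A forger who shifts $x$ cannot cancel this pole, so one evaluation at $0$ shows that the forgery equation is nontrivial. This replaces the expansion of leading coefficients in \cite{PJS}. That expansion needs the MAC degree to be $3$ modulo $4$, which the construction does not ensure.

Second, we make the pads uniform before considering the key or the tag. Reusability is then immediate, and one lemma does the work of three distance lemmas in \cite{PJS}.

Third, our MAC lemma also covers an unchanged message under a shifted key. Robustness, including replayed helper strings, then takes one union bound and no further games.

Our correctness proof has one step more than the original, since the authenticated message depends on the MAC key.

\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
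\begin{tabular}{llll}
\hline
Result & Readings & Condition on $N$ & Robustness\\
\hline
\cite{PJS} (false) & arbitrary & $N>km$ & \eqref{eq:old}\\
Theorem~\ref{thm:main} & joint source & $N>km$ & \eqref{eq:new}\\
Theorem~\ref{thm:arb} & arbitrary & $N\ge50m^3(2k+\log n)$ & \eqref{eq:new} with $\epsilon^*$\\
\hline
\end{tabular}
\smallskip
\caption{Statements about Construction~\ref{con}, for $n$-bit readings and $k=(q_e+q_d)\ell$.}
\label{tab}
\end{table}

\subsection{Related work}
The closest work is \cite{PJS} and the earlier report \cite{PTJS}, from which its MAC is taken. We know of no other proof of the theorem. Cramer et al.\ \cite{CDFPW} introduced polynomial MACs that resist key shifts, analysed them by counting roots, and combined them with linear extractors in the CRS model. Lemma~\ref{lem:pads} is the usual block-source argument \cite{NZ}, a form of which is \cite[Lemma 3]{PJS}. Idealizing the pads and simulating the oracle by rejections are also ideas used in \cite{PJS}.

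Theorem~\ref{thm:arb} is in the spirit of results on sampling from a partly leaked string \cite{NZ,Vadhan,BKR}, and one of its steps is the finite-class argument of learning theory \cite{BEHW}. The counterexample to reusability was suggested by the contrast between two facts: Poisson-sampled matroid rank is concave \cite{DRY}, whereas mutual information matrices need not be positive semidefinite \cite{Jakobsen}.

\section{Background and Definitions}
\noindent\emph{Notations.}
Logarithms are binary. For $A\subseteq[n]$, the string $w[A]$ lists the bits of $w$ in $A$ by increasing position. The quantity $2^{-\tilde H_\infty(X|V)}$ is the best probability of guessing $X$ from $V$. We call $X$ \emph{$\epsilon$-uniform given $V$} if $(X,V)$ is within statistical distance $\epsilon$ of $(U,V)$, where $U$ is uniform and independent of $V$. We put $Q=2^\lambda$ and identify $\lambda$-bit strings with $GF(Q)$, so that addition is XOR.

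\smallskip\noindent\textbf{Extractors and hash functions.}
Let $H(u,Z)\in\{0,1\}^\nu$, where $Z$ is a uniform independent seed. The family $H$ is \emph{universal} if distinct inputs collide with probability at most $2^{-\nu}$. It is \emph{linear} if each $H(\cdot,z)$ is $GF(2)$-linear. A linear family is \emph{XOR-universal} if $H(u,Z)$ is uniform for every $u\ne0$. Random matrices and random Toeplitz matrices are examples. A family on $m$-bit inputs is an \emph{average-case $(m,\alpha,\nu,\epsilon)$-extractor} if $H(X,Z)$ is $\epsilon$-uniform given $(Z,V)$ whenever $\tilde H_\infty(X|V)\ge\alpha$.

\begin{lemma}[Leftover hash lemma \cite{HILL,DORS}]\label{lem:lhl}
If $H$ is universal, then $H(X,Z)$ is $\gamma$-uniform given $(Z,V)$, where
\begin{align*}
\gamma&=\tfrac12\,2^{\nu/2}\sum_v\Big(\sum_x\Pr[X=x,V=v]^2\Big)^{1/2}\\
&\le\tfrac12\,2^{(\nu-\tilde H_\infty(X|V))/2}.
\end{align*}
\end{lemma}

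\subsection{Fuzzy extractors}
Let $W^1,\dots,W^\eta\in\{0,1\}^n$ be the readings, with $\eta=q_e+1$. The CRS is public and independent of them. It consists of a seed $Z$ and independent \emph{blocks}, where block $i$ holds $\ell$ independent uniform $m$-subsets $A^i_1,\dots,A^i_\ell$ of $[n]$. Enrollment $i$ computes $(R^i,P^i)\leftarrow Gen(W^i)$ using block $i$.

\begin{definition}
An FE is \emph{$\epsilon'$-correct} if, for all $w,w'$ at Hamming distance at most $t'$ and $(R,P)\leftarrow Gen(w)$, we have $\Pr[Rep(w',P)\ne R]\le\epsilon'$. Both algorithms use the same block, and the probability includes the CRS.
\end{definition}

\begin{definition}
An FE is \emph{$(\eta,\sigma)$-reusable} on the readings if each $R^i$ is $\sigma$-uniform given the CRS, $P^1,\dots,P^\eta$ and the other keys. The case $\eta=1$ is \emph{$\sigma$-security}.
\end{definition}

\begin{definition}
Suppose each $W^i$ is within distance $t'$ of $W^\eta$. Eve receives $(R^i,P^i)$ for $i\le q_e$ and makes at most $q_d$ adaptive queries. A query names a string $P'$ and a block, either one already used or the next unused one. The answer is $Rep(W^\eta,P')$ on that block. Eve wins if some $P'\notin\{P^1,\dots,P^{q_e}\}$ is not rejected. The FE is \emph{$(q_d,\delta)$-robust} on the readings if she wins with probability at most $\delta$.
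\end{definition}

Two conventions here follow the proof in \cite{PJS}, and its theorem needs both. Enrollments use different blocks; otherwise two enrollments of the same reading in Construction~\ref{con} reveal $R^1\oplus R^2$. The final forgery counts as a query, so $q_d\ge1$; otherwise \eqref{eq:old} below would give a blind guess success probability $0$ when $q_e=q_d=0$. To count the forgery separately, replace $q_d$ by $q_d+1$.

\section{The Fuzzy Extractor for Structured Sources}
Let $A,B\subseteq[n]$ be independent uniform subsets of sizes $m$ and $N$, and put $O^i=W^i\oplus W^\eta$.

\begin{definition}\label{def:source}
A string $W$ is an \emph{$(\alpha,m,N)$-source} \cite{PJS} if $\tilde H_\infty(W[A]\mid A,B,W[B])\ge\alpha$. The readings form a \emph{joint $(\alpha,m,N)$-source} if, for every $i$,
\[
\tilde H_\infty\big(W^i[A]\bigm|A,B,O^i[A],W^1[B],\dots,W^\eta[B]\big)\ge\alpha .
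\]
\end{definition}

If $W$ is an $(\alpha,m,N)$-source and $(D^1,\dots,D^\eta)$ is independent of $W$, then the readings $W\oplus D^i$ form a joint source: condition on the $D^i$. The joint condition expresses two steps of the proof in \cite{PJS}, where subsamples are taken to keep their entropy after other enrollments, and the difference of the readings is given to Eve.

Let $\xi$ be the key length, $\nu=t+\xi+2\lambda$ and $L=\lceil\ell\nu/\lambda\rceil+4$. An $\ell\nu$-bit string, padded with zeros and cut into $\lambda$-bit coefficients, gives a polynomial $\m$ over $GF(Q)$ of degree at most $L-5$. Its tag under the key $(x,y)$ is
\[
\tau(x,y,\m)=x^L+x^2\m(x)+xy .
\]

\begin{construction}[{\cite[Construction 2]{PJS}}]\label{con}\normalfont
Let $A_1,\dots,A_\ell$ be the block in use.

$Gen(w)$ draws uniform $R\in\{0,1\}^\xi$ and $x,y\in GF(Q)$, and sets
\[
p_j=(0^t|R|x|y)\oplus H(w[A_j],Z),\qquad j\le\ell .
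\]
It outputs $R$ and $P=(p,T)$, where $T$ is the tag of $p=(p_1,\dots,p_\ell)$ under $(x,y)$.

$Rep(w',(p,T))$ parses $p_j\oplus H(w'[A_j],Z)$ as $c|R'|x'|y'$ for $j=1,\dots,\ell$. It returns the first $R'$ for which $c=0^t$ and $T$ is the tag of $p$ under $(x',y')$. If there is none, it rejects.
\end{construction}

Put $k=(q_e+q_d)\ell$ and let $t'\le n-m$. The parameter conditions of \cite[Theorem 2]{PJS} are
\begin{gather}
\xi\le\alpha+2-2\log(4\ell/\sigma)-t-2\lambda,\label{eq:key}\\
\Big(1-\big(1-\tfrac{t'}{n-m}\big)^m\Big)^{\ell}+\ell L\,2^{-t-\lambda}\le\epsilon',\label{eq:cor}\\
km<N.\label{eq:N}
\end{gather}
Condition \eqref{eq:key} is equivalent to $\frac12 2^{(\nu-\alpha)/2}\le\sigma/(4\ell)$. For $H$ as in the next theorem, and arbitrarily correlated $(\alpha,m,N)$-sources, \cite{PJS} claims $\epsilon'$-correctness, $(\eta,\sigma)$-reusability and $(q_d,\delta)$-robustness with
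\begin{equation}\label{eq:old}
\delta=k\epsilon+q_d\ell(L+1)2^{-\lambda}.
\end{equation}

\begin{theorem}[Robust and reusable FE]\label{thm:main}
Let $H$ be a linear universal family that is an average-case $(m,\alpha,\nu,\epsilon)$-extractor, and assume \eqref{eq:key}--\eqref{eq:N}. Then Construction~\ref{con} is
\begin{enumerate}
\item[(a)] $\epsilon'$-correct, if $H$ is XOR-universal;
\item[(b)] $(\eta,\sigma/2)$-reusable on every joint $(\alpha,m,N)$-source;
\item[(c)] $(q_d,\delta^*)$-robust on every joint $(\alpha,m,N)$-source, where
\begin{equation}\label{eq:new}
\delta^*=k\epsilon+(q_d\ell L+2q_e+1)2^{-\lambda}.
\end{equation}
\end{enumerate}
In particular $\delta^*\le\delta+2q_e2^{-\lambda}$, and $\delta^*\le\delta$ if $2q_e<q_d\ell$.
\end{theorem}

The proof is in Appendices A--C. It does not depend on the next two theorems, which are proved in Appendices D and E.

\begin{theorem}[Arbitrary correlation]\label{thm:arb}
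Let $H$ be linear and universal. Assume \eqref{eq:key} and $N\ge50m^3(2k+\log n)$. Then Construction~\ref{con} is $(\eta,\sigma)$-reusable on arbitrarily correlated $(\alpha,m,N)$-sources. If each is within distance $t'$ of $W^\eta$, it is also $(q_d,\delta^*)$-robust, with $\epsilon$ in \eqref{eq:new} replaced by
\[
\epsilon^*=2^{(\nu-\alpha)/2}e^{3mt'/n}.
\]
\end{theorem}

If \eqref{eq:cor} holds with $\epsilon'\le1/2$, then $e^{mt'/n}\le2\ell$. Shortening the key by $6\log(2\ell)$ bits then offsets the last factor.

\begin{theorem}[Counterexamples]\label{thm:false}
Each of the following occurs for some $(\alpha,m,N)$-sources, some linear universal $H$ and some parameters satisfying \eqref{eq:key}--\eqref{eq:N}.
\begin{enumerate}
\item[(a)] Construction~\ref{con} is not $\epsilon'$-correct.
\item[(b)] It is not $(\eta,\sigma)$-reusable, although $H$ is XOR-universal.
\item[(c)] For any given $\lambda\ge6$ and $1\le q_e\le2^\lambda$, Eve forges with probability at least $q_e2^{-\lambda}/4$, while $\delta\le10\cdot2^{-\lambda}$. Here all readings are equal and $H$ is XOR-universal.
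\end{enumerate}
\end{theorem}

\section{Concluding remarks}
On joint sources, the security of Construction~\ref{con} comes down to one replacement of pads and one root count. Two questions remain for arbitrary correlation. We do not know the least $N$ that suffices: $N>km$ is too weak, and order $m^3(k+\log n)$ is enough. We also do not know whether robustness needs the factor $e^{3mt'/n}$.

\appendix
\subsection{Security proof of the MAC}

\begin{lemma}\label{lem:mac}
Fix a message $\m$ and a value $T\in GF(Q)$.
\begin{enumerate}
\item[(i)] A uniform key gives $\m$ the tag $T$ with probability at most $2/Q$.
\item[(ii)] Let $T\ne0$, and let $(x,y)$ be uniform subject to $\tau(x,y,\m)=T$. For every $(\m',T',a,b)\ne(\m,T,0,0)$,
\[
\Pr[\tau(x+a,y+b,\m')=T']\le L/(Q-1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau(x,y,\m)=x(g_\m(x)+y)$, where $g_\m(X)=X^{L-1}+X\m(X)$. The tag is uniform when $x\neq0$, which gives (i).

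In (ii), $x$ is uniform among the nonzero elements and $y=g_\m(x)+T/x$. Substituting and multiplying by $x$ turns the event into $F(x)=0$, where
\begin{align*}
F(X)&=(X+a)\big(T+XG(X)\big)+T'X,\\
G(X)&=g_{\m'}(X+a)+g_\m(X)+b .
\end{align*}
The leading terms in $G$ cancel, so $\deg F\le L$. If $a\ne0$, then $F(0)=aT\ne0$. If $a=0$, then
\[
F(X)=(T+T')X+bX^2+X^3(\m+\m')(X)\ne0 .
\]
In both cases $F$ has at most $L$ roots.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Only the first $q_e+q_d$ blocks can be used, so we ignore the others. They contain $k$ subsets. With $W^i=W^\eta$ for $i>\eta$, define the \emph{pads} and \emph{offsets}
\[
d^i_j=H(W^i[A^i_j],Z),\qquad e^i_j=H(O^i[A^i_j],Z).
\]
On block $i$, $Gen$ uses $d^i_j$ and, by linearity, $Rep(W^\eta,\cdot)$ uses $d^i_j\oplus e^i_j$. Both security experiments can therefore be run from the CRS, the pads and the offsets.

\begin{lemma}\label{lem:pads}
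For a joint $(\alpha,m,N)$-source with $km<N$, each pad is $\epsilon$-uniform given the CRS, the offsets and the other pads. Hence replacing $s$ specified pads by independent uniform strings changes any probability in either experiment by at most $s\epsilon$.
\end{lemma}
\begin{proof}
Let $A=A^i_j$, and let $\mathcal A$ list the other subsets. Add random positions to their union to get a set $B$ of size $N$. By symmetry $B$ is uniform, and $(\mathcal A,B)$ is independent of $A$ and the readings. So $W^i[A]$ has average min-entropy at least $\alpha$ given
\[
V=(\mathcal A,A,B,O^i[A],W^1[B],\dots,W^\eta[B]).
\]
Thus $d^i_j$ is $\epsilon$-uniform given $(Z,V)$, which determines the CRS, the offsets and the other pads. For the last claim, replace the pads one at a time.
\end{proof}

\emph{Correctness.}
A uniform $m$-subset avoids all differences between $w$ and $w'$ with probability at least $(1-\frac{t'}{n-m})^m$. So the first term of \eqref{eq:cor} bounds the probability that no subsample matches. A matching subsample returns $R$. It remains to show that an index $j$ with $w[A_j]\ne w'[A_j]$ is accepted with probability at most $2^{-t}L/Q$.

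Fix the subsets. Index $j$ decrypts to $(0^t|R|x|y)\oplus e$, where $e=H((w\oplus w')[A_j],Z)$ is uniform. The first $t$ bits of $e$ vanish with probability $2^{-t}$. Given this, its last $2\lambda$ bits $a|b$ are uniform, and acceptance means
\[
\tau(x+a,y+b,\m)=\tau(x,y,\m).
\]
Fix $Z,R,x$ and count the solutions $y$. Adding $z$ to $y$ adds to $\m$ a polynomial $\m_z$ that depends only on $z$. The two sides then change by $\phi_z(x+a)$ and $\phi_z(x)$, where $\phi_z(X)=zX+X^2\m_z(X)$. So the number of solutions is at most the number of $z$ with $\phi_z(x+a)=\phi_z(x)$. For $z\ne0$, the polynomial $\phi_z$ is nonconstant of degree at most $L-3$, so this equality holds for at most $L-3$ values of $a$. Averaging over $a$, the expected number of solutions is at most $1+(L-3)\le L$. Since $y$ is uniform, (a) follows.

\smallskip\emph{Reusability.}
By Lemma~\ref{lem:lhl} and \eqref{eq:key}, Lemma~\ref{lem:pads} also holds with $\sigma/(4\ell)$ in place of $\epsilon$. Make the $\ell$ pads of enrollment $i$ uniform. Then $p^i$ is uniform whatever $(R^i,x^i,y^i)$ is, and $T^i$ is a function of $(p^i,x^i,y^i)$. So $R^i$ is independent of the rest of Eve's view. The replacement costs $\sigma/4$ when she is given $R^i$, and $\sigma/4$ when she is given a uniform string. This proves (b).

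\subsection{Robustness proof for Theorem~\ref{thm:main}}
Make all pads uniform, at a cost of $k\epsilon$. The MAC keys are now uniform and independent given the CRS, the offsets and all $(R^i,p^i)$. By Lemma~\ref{lem:mac}(i), some tag $T^i$ is zero with probability at most $2q_e/Q$.

Condition on the CRS, the offsets, Eve's coins and all $(R^i,P^i)$, with no tag zero. Each MAC key is uniform subject to its tag. The pads of blocks without an enrollment are still uniform.

For a query $(p',T')$ on block $i\le q_e$, index $j$ decrypts to
\[
(0^t|R^i|x^i|y^i)\oplus(p'_j\oplus p^i_j\oplus e^i_j).
\]
The query and the conditioning thus fix the first $t+\xi$ bits and the shift $(a,b)$ of the MAC key. Call this tag check \emph{trivial} if $(p',T')=P^i$ and $a=b=0$. Trivial checks always pass. Any other fixed check passes with probability at most $L/(Q-1)$. This follows from Lemma~\ref{lem:mac}(ii) for $i\le q_e$, and from Lemma~\ref{lem:mac}(i) for $i>q_e$, where the decrypted key is uniform.

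Run Eve against an oracle that treats every nontrivial check as failed. Its answers depend only on the conditioned values. This run therefore produces a fixed list of queries, with at most $q_d\ell$ nontrivial checks. If none of them actually passes, the true oracle gives the same answers and Eve loses. So her conditional success probability is at most
\[
\min\Big\{1,\frac{q_d\ell L}{Q-1}\Big\}\le\frac{q_d\ell L+1}{Q}.
\]
Adding $k\epsilon$ and $2q_e/Q$ gives \eqref{eq:new}. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:arb}}
Only Lemma~\ref{lem:pads} needs a substitute.

\begin{lemma}\label{lem:leak}
Let $H$ be universal, and let $W$ be an $(\alpha,m,N)$-source with $N\ge50m^3(2k+\log n)$. Let $\Lambda$ take at most $4^{m(k-1)}$ values and let $O\subseteq[n]$ have size at most $t'$, both arbitrarily correlated with $W$. For an independent uniform $m$-subset $A$, the string $H(W[A],Z)$ is $\epsilon^*$-uniform given $(Z,A,\Lambda,A\cap O)$.
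\end{lemma}
\begin{proof}
Write $\ag(w,c)$ for the number of positions where $w$ and $c$ agree. Note that $n\ge N\ge6m$.

\emph{Step 1.} Let $\mathcal C$ be a set of strings that contains $0^n$ and $1^n$ and has $2|\mathcal C|\le4^{mk}n^m$. Put $G=\max_{c\in\mathcal C}\ag(W,c)\ge n/2$. We claim that
\begin{equation}\label{eq:centres}
\E\tbinom Gm\le4\cdot2^{-\alpha}\tbinom nm .
\end{equation}
Given $W[B]$, choose $\hat c\in\mathcal C$ that agrees best with $W$ on $B$, and guess that $W[A]=\hat c[A]$.

By Hoeffding's inequality \cite{Hoeffding}, the average of $N$ draws without replacement from a population in $[-1,1]$ exceeds its mean by at least $\theta$ with probability at most $e^{-N\theta^2/2}$. Fix $W$. A string with agreement below $G-n/(6m)$ therefore ties or beats an optimal string on $B$ with probability at most $e^{-N/(72m^2)}\le1/(2|\mathcal C|)$. So $\ag(W,\hat c)\ge G-n/(6m)$ with probability at least $1/2$. In that case, since $G-m\ge n/3$,
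\[
\tbinom{\ag(W,\hat c)}m\ge\big(1-\tfrac1{2m}\big)^m\tbinom Gm\ge\tfrac12\tbinom Gm .
\]
The guess succeeds with probability at least $\frac14\E\binom Gm/\binom nm$ and at most $2^{-\alpha}$. This proves \eqref{eq:centres}.

\emph{Step 2.} For $|I|=r\le m$, let $\mathcal E_{z,I}$ be the event that $\Lambda=z$ and $I\subseteq O$. We omit events of probability zero. For $|J|=m-r$, put
\[
S_{z,I,J}=\Big(\sum_u\Pr[W[J]=u,\ \mathcal E_{z,I}]^2\Big)^{1/2}.
\]
Apply Lemma~\ref{lem:lhl}, writing $I=A\cap O$ and $J=A\setminus I$. Enlarging an event or merging outcomes can only increase a sum of squared probabilities. The distance from uniform is thus at most
\begin{equation}\label{eq:sum}
\tfrac12\,2^{\nu/2}\tbinom nm^{-1}\sum_{z,I,J}S_{z,I,J}.
\end{equation}
For $\mathcal E=\mathcal E_{z,I}$, expanding the square gives
\begin{align*}
\sum_J\frac{S_{z,I,J}^2}{\Pr[\mathcal E]}
&=\sum_c\Pr[W=c\mid\mathcal E]\;\E\Big[1_{\mathcal E}\tbinom{\ag(W,c)}{m-r}\Big]\\
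&\le\E\Big[1_{\mathcal E}\tbinom{\ag(W,c_{z,I})}{m-r}\Big]
\end{align*}
for some string $c_{z,I}$. Let $\mathcal C$ consist of these strings, $0^n$ and $1^n$. Then $|\mathcal C|\le4^{m(k-1)}(n+1)^m+2$, so Step 1 applies.

At most $\binom{t'}r$ of the events with $|I|=r$ occur at once. Cauchy--Schwarz with weights $\Pr[\mathcal E_{z,I}]$ therefore gives
\[
\sum_{z,\,|I|=r,\,J}S_{z,I,J}\le\tbinom{t'}r\Big(\tbinom n{m-r}\,\E\tbinom G{m-r}\Big)^{1/2}.
\]
For $g\ge n/2$ we have $\binom g{m-r}\le(3m/n)^r\binom gm$. Use this for $g=n$ and $g=G$, and then use \eqref{eq:centres}. Expression \eqref{eq:sum} is at most
\[
2^{(\nu-\alpha)/2}\sum_r\tbinom{t'}r(3m/n)^r\le\epsilon^*.\qedhere
\]
\end{proof}

Consider a pad $d^i_j$ and fix the other $k-1$ subsets. Let $\Lambda$ be the $2m(k-1)$ bits that are hashed to form their pads and offsets, and let $O$ be the support of $O^i$. Lemma~\ref{lem:leak} gives the conclusion of Lemma~\ref{lem:pads} with error $\epsilon^*$, and Appendix C applies unchanged.

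Reusability does not involve the offsets, so there we take $O=\emptyset$ and $t'=0$. The error per pad is $2^{(\nu-\alpha)/2}\le\sigma/(2\ell)$, and the argument of Appendix B bounds the advantage by $\sigma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:false}}
Unless otherwise specified, $N=km+1$, and $\sigma$ and $\epsilon'$ give equality in \eqref{eq:key} and \eqref{eq:cor}.

\smallskip\emph{Correctness.}
Take $n=m^2$, $\ell=2$, $q_e=0$, $q_d=t'=1$ and $t=\xi=\lambda=m/8$, for a large multiple $m$ of $8$. The uniform source has $\alpha=m-O(1)$, and $\epsilon'=O(m^{-2})$. Split an input as $u'|u''$, with $u'$ of length $\nu$. Let $H(u'|u'',Z)=\pi(u'\oplus Zu'')$, where $Z$ is a uniform matrix and $\pi$ swaps coordinates $1$ and $t+1$. This family is linear and universal.

Let $w$ and $w'$ differ only in position $1$. With probability $1/m$ we have $1\in A_1$. The first decryption is then correct except for one bit of $R$, so $Rep$ returns a wrong key. For large $m$, we have $1/m>\epsilon'$.

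\smallskip\emph{Reusability.}
We encode one secret in two ways. Sampling either encoding reveals almost all of the secret, while sampling half from each reveals less. A common mask turns this gap into a shortage of entropy in the pads.

Let $r=10^4$ and $D=2^r$. Fix a sufficiently large multiple $\eta$ of $4D$, take $\ell=q_d=1$, and let $m\to\infty$. Then $N=\eta m+1$. Put
\begin{gather*}
M=\eta m/(4D),\qquad N'=N+m,\\
h=0.97rM,\qquad K=N'+2m-h .
\end{gather*}
Choose independent uniform $\omega_1,\dots,\omega_M\in GF(2)^r$ and $\kappa\in GF(2)^K$. The positions are the tuples
\[
(j,u,b,v)\in[M]\times GF(2)^r\times[4D]\times GF(2)^K .
\]
At such a position, define the bits
\[
f=1[\omega_j=u],\qquad g=1[b\le r]\,\langle u,\omega_j\rangle .
\]
Let $W_f$ have the bit $f\oplus\langle v,\kappa\rangle$ there, and let $W_g$ have the bit $g\oplus\langle v,\kappa\rangle$. Up to $N'$ sampled positions may be treated as independent, at a cost of $N'^2/n\le2^{-m}$ in statistical distance.

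\emph{Both strings are $(m-2,m,N)$-sources.}
Sample $N'$ independent positions, and let $X$ list the unmasked bits. For $f$, call $j$ \emph{hit} if some sample has first coordinates $(j,\omega_j)$, and let $\Phi$ be $r$ times the number of hit indices. For $g$, let $\Phi$ be the sum over $j$ of the rank of the vectors $u$ sampled with index $j$ and $b\le r$. In both cases $\Phi$ is determined by $X$ and the triples $(j,u,b)$. Given the triples, each value of $X$ has probability at most $2^{-\Phi}$.

We have $\E\Phi\ge0.98rM$ for every fixed $\omega$. For $f$, an index is missed with probability at most $e^{-4}<0.02$. For $g$, the first $4DM$ samples give index $j$ a binomial number $s$ of uniform vectors, with mean $r$ and variance at most $r$. Their common kernel has expected size at most $1+2^{r-s}$. By Jensen's inequality its expected dimension is at most $1+\E|r-s|\le1+\sqrt r<0.02r$.

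McDiarmid's inequality \cite{McD} says that a function of $N'$ independent variables, each affecting it by at most $r$, falls $\theta$ below its mean with probability at most $\exp(-2\theta^2/(N'r^2))$. For large $\eta$, it gives
\[
\Pr[\Phi<h]\le\exp\big(-2(0.01M)^2/N'\big)\le2^{-m}.
\]
Conditioned on $\Phi\ge h$, the pair $(X,\kappa)$ has average min-entropy at least $h-1+K=N'+2m-1$ given the triples. The map
\[
(X,\kappa)\mapsto X\oplus(\langle v_i,\kappa\rangle)_{i\le N'}
\]
is a universal hash with independent seed $(v_i)$. By Lemma~\ref{lem:lhl}, the sampled bits are then $2^{-m}$-uniform given the positions. Adding the three errors, $m$ of these bits can be guessed from the other $N$ with probability at most $4\cdot2^{-m}$, as required.

\emph{Mixed samples lack entropy.}
Enroll each of $W_f$ and $W_g$ exactly $\eta/2$ times, so that each is sampled at $2DM$ positions. Given the positions, the sampled bits have the following prefix-free description. Write $\kappa$. For each $j$, write one bit saying whether the samples of $W_f$ hit $j$. If they do, write $\omega_j$. Otherwise write the sampled values of $g$ with index $j$ and $b\le r$, of which there are $r/2$ on average.

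An index is missed with probability $(1-\frac1{DM})^{2DM}\ge0.13$. So each index costs at most $1+0.935r\le0.94rM/M=0.94r$ bits on average. Allow one more bit for treating the positions as independent. The Shannon entropy of the sampled bits given the CRS is then at most
\begin{align*}
K+0.94rM+1&=\eta m+3m+2-0.03rM\\
&\le(1-0.02\beta)\eta m,
\end{align*}
where $\beta=r/(4D)$ and $\eta\ge500/\beta$.

Take $\alpha=m-2$, $t=\lambda=\lceil\sqrt m\rceil$, $\sigma=2^{-\lambda}$ and $\xi=m-4-5\lambda$, so that \eqref{eq:key} holds. Let $Y_i$ be the $\xi$ pad bits that cover $R^i$. They are the XOR of $R^i$ with a part of $P^i$. Reusability would make each $Y_i$ $\sigma$-uniform given the CRS and the other $Y_{i'}$. The tuple $(Y_1,\dots,Y_\eta)$ would then be $\eta\sigma$-uniform given the CRS. By coupling and Fano's inequality, its conditional entropy would be at least
\[
(1-\eta\sigma)\eta\xi-1=(1-o(1))\eta m .
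\]
This is impossible, because the tuple is a function of the sampled bits and the CRS. The argument holds for every $H$. It does not use the tag, so it also refutes the reusability claim of \cite[Theorem 1]{PJS}.

\smallskip\emph{Robustness.}
Take $\ell=q_d=1$, $t=\xi=\lambda$, $\alpha=8\lambda$ and $m=\alpha+1$, so that $L=8$. Let all readings equal one uniform string. For large $n$, this is a joint $(\alpha,m,N)$-source. Let $H$ be a random matrix. Lemma~\ref{lem:lhl} allows $\epsilon=1/(2Q^2)$, so $k\epsilon\le q_e/Q^2$ and $\delta\le10/Q$.

Eve finds the first enrollment with tag $0$. She alters the parts of $p_1$ that cover $R$ and $y$, keeps the tag $0$, and submits the result on that block. There are $Q^2>q_e$ choices, so she can make the string new. It is accepted if $x=0$, since every message then has tag $0$.

With uniform pads, some tag is zero with probability at least $1-e^{-q_e/Q}$. Of the $2Q-1$ keys that give a fixed message the tag $0$, exactly $Q$ have $x=0$. By Lemma~\ref{lem:pads}, Eve succeeds in the real experiment with probability at least
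\[
\tfrac12\big(1-e^{-q_e/Q}\big)-\frac{q_e}{Q^2}\ge\frac{q_e}{4Q},
\]
where we used $q_e\le Q$ and $Q\ge64$. \hfill$\square$

\end{document}
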